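# THE ORACLE COMPLEXITY OF D-STATIONARITY FOR DC PROGRAMS WITH FINITELY MANY CONVEX PIECES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-of-convex (DC) programs whose objective is a composite convex function minus the maximum of $I$ smooth convex functions. We assume that each of the $I$ resulting pieces is convex, as happens when the subtracted function is polyhedral. An oracle call returns the gradient of one piece, the objective value, and the indices of the nearly active pieces. Let $T=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant, $\Delta$ the initial gap, and $\varepsilon$ the accuracy. For an activity tolerance at most $\Delta/I^2$, unrestricted dimension, and $T$ at least of order $I^{4/3}\log^3 I$, we determine up to logarithmic factors the number of calls needed to find an approximate D-stationary point. It is $I^{1/2}\sqrt T$ for deterministic algorithms and $I^{1/3}\sqrt T$ for randomized algorithms, whereas the standard analysis of enhanced proximal DC algorithms gives $O(IT)$. When $T$ is at least of order $I^2\log^3 I$, we also show that randomizing only among pieces already found to be nearly active cannot improve the exponent $1/2$.

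**Key words.** nonsmooth DC programming, D-stationary point, acceleration, randomization, oracle complexity

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction.

Many nonconvex models in statistics and engineering are DC programs of the form

$$\min_{x\in\Re^n}\Big\{F(x):=f_s(x)+f_n(x)-\max_{1\le i\le I}\psi_i(x)\Big\}.\tag{1.1}$$

We write $\varphi_i=f_s-\psi_i$ and call $F_i=\varphi_i+f_n$ the $i$th *piece*, so that $F=\min_iF_i$. Our standing assumption is the following.

**Assumption 1.**

(a) $f_n$ is proper, closed, and convex. Its values and the proximal operators of its positive multiples are available.

(b) $f_s$ is convex and has an $L$-Lipschitz gradient.

(c) Each $\psi_i$ is convex and continuously differentiable, and each $\varphi_i$ is convex.

(d) A point $x^0$ and a number $\Delta$ with $F(x^0)-\inf F\le\Delta$ are given.

Convexity of the pieces is automatic when the $\psi_i$ are affine, as in the $K$-sparsity model of [8, 13]. Any minimum of $I$ convex functions with $L$-Lipschitz gradients is also covered, by taking $f_s=L\|\cdot\|^2/2$.

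The DC algorithm (DCA) [20] and its proximal variants [8, 21] find critical points of (1.1). A stronger requirement is *D-stationarity*: $0\in\partial F_i(x)$ for every active piece $i$. Pang, Razaviyayn, and Alvarado [19] attained it by solving one subproblem for each index in

$$\mathcal A_\eta(x)=\{i:\psi_i(x)\ge\max_j\psi_j(x)-\eta\},$$

where $\eta>0$ is fixed. Lu, Zhou, and Sun [14] replaced these subproblems by proximal gradient steps. Lu and Zhou [13] then addressed two remaining weaknesses, slow convergence and the cost of a large $I$. They used extrapolation or nonmonotone line search for the first, and a random choice of one index in $\mathcal A_\eta(x)$ for the second. They proved subsequential convergence and observed the gains in speed numerically. Further methods for D-stationarity, several of them randomized, appear in [7, 10, 12, 18].

These works leave open how much acceleration and randomization can gain. To make the question precise, let

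$$\ell_i(z;x)=\varphi_i(x)+\langle\nabla\varphi_i(x),z-x\rangle+f_n(z).$$

Given $\eta\ge0$, we call $x$ *$\varepsilon$-D-stationary* if

$$F(x)\le \ell_i(z;x)+L\|z-x\|^2+\frac{\varepsilon^2}{4L}\qquad\forall z\in\Re^n,\ \forall i\in\mathcal A_\eta(x).\tag{1.2}$$

Thus no proximal gradient subproblem of a nearly active piece predicts a decrease above $\varepsilon^2/(4L)$. If $f_n=0$, then (1.2) implies $\|\nabla F_i(x)\|\le\varepsilon$ for all active $i$.

An *oracle call* at $(x,i)$ returns the values and gradients of $f_s$ and $\psi_i$ at $x$, the value $\max_j\psi_j(x)$, and the set $\mathcal A_\eta(x)$. The index may be omitted. One call suffices to form one proximal gradient subproblem. An *active-set algorithm* names only indices that have occurred in a previously returned set $\mathcal A_\eta$. The algorithms of [13, 14] are of this kind.

Put $T=L\Delta/\varepsilon^2$. For one smooth convex piece the complexity is $\sqrt T$ up to logarithms [5, 17]. For general smooth nonconvex functions it is of order $T$ [4], and the order $\varepsilon^{-2}$ is sharp for DCA [1, 9]. For (1.1), the usual sufficient decrease argument gives $O(T)$ enhanced iterations, and hence $O(IT)$ calls. Running an accelerated method on every piece takes about $I\sqrt T$ calls. Our main result identifies the optimal dependence on $I$.

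**THEOREM 1.** *Let Assumption 1 hold, and let $I\ge8$, $T\ge1$, and $0\le\eta\le\Delta/I^2$. There are absolute constants $c,C>0$ for which the following statements hold for finding an $\varepsilon$-D-stationary point.*

(i) *A deterministic algorithm uses $O((I+\sqrt{IT})\log^2(IT))$ calls. If $T\ge CI\log^2I$, every deterministic algorithm needs $c\sqrt{IT}/\log I$ calls on some instance.*

(ii) *A randomized algorithm that always succeeds uses $O((I+I^{1/3}\sqrt T)\log^2(IT))$ calls in expectation. If $T\ge CI^{4/3}\log^3I$, every randomized algorithm needs $cI^{1/3}\sqrt T/\log^{3/2}I$ calls on some instance to succeed with probability $1/4$.*

(iii) *If $T\ge CI^2\log^3I$, every randomized active-set algorithm needs $c\sqrt{IT}/\log^{3/2}I$ calls on some instance to succeed with probability $1/4$.*

The hard instances have $f_n=0$, nonaffine $\psi_i$, and dimension polynomial in $I$ and $T$. The upper bounds extend to arbitrary $\eta$ at the price of $O(I^2)$ further calls.

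The algorithms move only along the partial order of Ekeland's variational principle [6]. As a result, a piece that has been examined once never needs attention again. This is an inexact counterpart of the finite termination of polyhedral DCA [20]. The randomized algorithm adds a sampling stage of the kind Aldous [2] introduced for discrete local search. The lower bounds use smoothed Nemirovski functions [11, 16] and hidden directions [4, 22]. Their new ingredient is a family of locks at many scales, which prevents an algorithm from cheaply skipping to a piece of much lower value.

Section 2 contains preliminaries. Section 3 presents the two algorithms, and section 4 proves the lower bounds. Theorem 1 follows from Theorems 2–5. Section 5 has concluding remarks.

### 1.1. Notation.

The norm is Euclidean, $t_+=\max\{t,0\}$, and constants in $O(\cdot)$ are absolute. We assume $T\ge1$ and set

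$$\delta=\varepsilon^2/(16L),\qquad \Lambda=\log(2IT).$$

Both $\varphi_i$ and $L\|\cdot\|^2/2-\varphi_i$ are convex, so $\nabla\varphi_i$ is $L$-Lipschitz.

## 2. Technical preliminaries.

We first check that (1.2) approximates D-stationarity.

**PROPOSITION 1.** *Fix $\eta>0$. If $x^k$ is $\varepsilon_k$-D-stationary, $\varepsilon_k\to0$, and $x^k\to\bar x$, then $\bar x$ is D-stationary.*

*Proof.* Any $i\in\mathcal A_0(\bar x)$ belongs to $\mathcal A_\eta(x^k)$ for large $k$. By (1.2) and lower semicontinuity, $F(\bar x)\le\ell_i(z;\bar x)+L\|z-\bar x\|^2$ for all $z$. Equality holds at $z=\bar x$, so $0\in\partial F_i(\bar x)$. ∎

We say that piece $i$ is *$\sigma$-certified at $x$* if

$$F(x)\le F_i(z)+\sigma\|z-x\|+\delta\qquad\forall z\in\Re^n.$$

**LEMMA 1.** *Let piece $i$ be $\sigma$-certified at $x$.*

(i) *If $\sigma\le\varepsilon/4$, the inequality in (1.2) holds for $i$.*

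(ii) *If $F(x')+\sigma\|x'-x\|\le F(x)$, then piece $i$ is $\sigma$-certified at $x'$.*

*Proof.* For (i), use $F_i(z)\le\ell_i(z;x)+\frac L2\|z-x\|^2$ and $\sigma\|z-x\|\le\frac L2\|z-x\|^2+\frac{\sigma^2}{2L}$. Statement (ii) follows from the triangle inequality. ∎

Certificates will come from approximations of

$$p(t)=\operatorname*{argmin}_z\Big\{F_i(z)+\frac{\|z-x\|^2}{2t}\Big\}.$$

Comparing the minimization problems for two values of $t$ shows that $\|x-p(t)\|$ is nondecreasing in $t$.

**LEMMA 2.** *For $t\ge1/L$ and $0<\theta\le1/2$, one can compute $y$ and $v\in\partial F_i(y)$ with*

$$\|tv-(x-y)\|\le\theta\|x-y\|,\qquad \|y-p(t)\|\le\theta\|x-y\|\tag{2.1}$$

*in $O(\sqrt{Lt}\,\log(2Lt/\theta))$ calls.*

*Proof.* Let $\Phi=\varphi_i+\|\cdot-x\|^2/(2t)$, $\Psi=\Phi+f_n$, $L'=L+1/t$, $\kappa=L't$, and $p=p(t)$. A proximal gradient step of size $1/L'$ from $x$ gives $z^0$ with $\|z^0-p\|\le\|x-p\|$ and $\Psi(z^0)-\Psi(p)\le L'\|x-p\|^2/2$. The accelerated proximal gradient method started at $z^0$ satisfies [3, Theorem 10.42]

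$$\Psi(z^k)-\Psi(p)\le(1-\kappa^{-1/2})^k\Big(\Psi(z^0)-\Psi(p)+\frac{\|z^0-p\|^2}{2t}\Big).$$

Hence $O(\sqrt\kappa\log(\kappa/\theta))$ iterations give $z$ with $\|z-p\|\le\theta\|x-p\|/(8\kappa)$. One more proximal gradient step gives $y$ with $\|y-p\|\le\|z-p\|$ and

$$w:=L'(z-y)+\nabla\Phi(y)-\nabla\Phi(z)\in\partial\Psi(y),\qquad\|w\|\le4L'\|z-p\|.$$

Since $\|x-y\|\ge\|x-p\|/2$, (2.1) holds with $v=w+(x-y)/t$. ∎

The next procedure adjusts $t$ by a search similar to that of [15].

**PROCEDURE** $\mathrm{Probe}(x,i,\sigma,\gamma)$, for $x\in\operatorname{dom}f_n$, $\sigma>0$, and $0<\gamma\le1$.

(0) Set $\theta=\gamma/16$, $\sigma_-=\sigma/(1-\theta)$, and $\sigma_+=(1+\gamma)\sigma/(1+\theta)$. For each trial value $t$, compute $(y,v)$ by Lemma 2 and put $\omega=\|x-y\|/t$.

(1) Try $t=1/L$. If $\omega\le\sigma_+$, return $y$.

(2) Double $t$ until $\omega\le\sigma_+$. If then $\omega\ge\sigma_-$, return $y$.

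(3) Bisect the last interval, keeping $\omega>\sigma_+$ at its left end and $\omega<\sigma_-$ at its right end. Return $y$ once $\omega\in[\sigma_-,\sigma_+]$.

**PROPOSITION 2.** *Probe terminates. Let $y$ be its output, $r=\|x-y\|$, and $\bar t$ its largest trial value. Then the following statements hold.*

(i) *For all $z$,*

$$F_i(z)\ge F_i(y)-(1+\gamma)\sigma\|z-y\|,\tag{2.2}$$

$$F_i(z)\ge F_i(y)+\sigma r-(1+\gamma)\sigma\|z-x\|-\sigma^2/L.\tag{2.3}$$

(ii) *Either $r\le2\sigma/L$ or $F_i(y)+\sigma r\le F_i(x)$.*

(iii) *$\bar t\le\max\{1/L,2r/\sigma\}$, and the number of calls is $O(\sqrt{L\bar t}\,\log^2(2L\bar t/\gamma))$.*

*Proof.* The doubling ends because $\|x-p(t)\|^2\le2t(F_i(x)-\inf F)$. For an interval $[t_1,t_2]$ in step (3), (2.1) gives

$$(1-\theta)t_1\sigma_+<\|x-p(t_1)\|\le\|x-p(t_2)\|<(1+\theta)t_2\sigma_-.$$

Thus $t_2/t_1>(1+\gamma)(1-4\theta)\ge1+\gamma/2$, and there are $O(\log(2/\gamma))$ bisections.

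At termination, (2.1) gives $\|v\|\le(1+\gamma)\sigma$ and $\langle v,x-y\rangle\ge(1-\theta)\omega r$. If the procedure returns in step (1), then $r\le2\sigma/L$ and

$$\langle v,x-y\rangle\ge(1-\theta)Lr^2\ge\sigma r-\sigma^2/L.$$

Otherwise $\langle v,x-y\rangle\ge\sigma r$, and the final $t$ satisfies $\bar t/2\le t\le r/\sigma$. The subgradient inequality at $y$ now yields (i) and (ii), and Lemma 2 yields (iii). ∎

## 3. Enhanced proximal DCA with elimination of pieces.

In this section we prove the upper bounds, first for a deterministic algorithm and then for a randomized one.

### 3.1. A deterministic algorithm.

The following algorithm probes each piece at most once. It raises the required slope of descent slightly after each probe, so that earlier certificates stay valid.

**ALGORITHM 1** (deterministic elimination).

(0) Input $x^0$, $\varepsilon$, and $\eta$. Set $\gamma=1/(4I)$, $\sigma_j=(1+\gamma)^{2j}\varepsilon/8$ for $0\le j\le I$, $\mathcal E=\emptyset$, and $k=0$.

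(1) If $\mathcal A_\eta(x^k)\subseteq\mathcal E$, return $x^k$. Otherwise choose $i_k\in\mathcal A_\eta(x^k)\setminus\mathcal E$.

(2) Compute $y^k=\mathrm{Probe}(x^k,i_k,(1+\gamma)\sigma_k,\gamma)$ and $r_k=\|y^k-x^k\|$.

(3) If $F_{i_k}(y^k)+\sigma_kr_k\le F(x^k)$, accept the probe and set $x^{k+1}=y^k$. Otherwise reject it and set $x^{k+1}=x^k$.

(4) Add $i_k$ to $\mathcal E$, increase $k$ by one, and go to step (1).

In the *screened* version, step (1) tests (1.2), using at most $I$ calls. It chooses a violating index as $i_k$, and returns $x^k$ if there is none.

**THEOREM 2.** *Under Assumption 1, the following statements hold.*

(i) *Both versions return an $\varepsilon$-D-stationary point after $N\le I$ probes.*

(ii) *If $\eta\le\Delta/I^2$, Algorithm 1 makes $O((N+\sqrt{NT})\Lambda^2)$ calls.*

(iii) *For every $\eta\ge0$, the screened version accepts all probes and makes $O(I^2+(N+\sqrt{NT})\Lambda^2)$ calls.*

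*Proof.* (i) We have $\varepsilon/8\le\sigma_k\le\varepsilon/4$ for $0\le k\le I$. Piece $i_k$ is $\sigma_{k+1}$-certified at $x^{k+1}$. This follows from (2.2) if the probe is accepted and from (2.3) if it is rejected. Moreover,

$$F(x^{j+1})+\sigma_j\|x^{j+1}-x^j\|\le F(x^j)\qquad\forall j.\tag{3.1}$$

Since $\sigma_j\ge\sigma_{k+1}$ for $j>k$, Lemma 1 shows that $i_k$ satisfies the inequality in (1.2) at all later iterates. Hence neither version chooses an index twice, and the output satisfies (1.2).

(ii) By (3.1), the distances $r_k$ of the accepted probes sum to at most $8\Delta/\varepsilon$. Consider a rejected probe with $r_k>\varepsilon/(2L)$. Proposition 2(ii) gives

$$F_{i_k}(y^k)+(1+\gamma)\sigma_kr_k\le F(x^k)+\eta<F_{i_k}(y^k)+\sigma_kr_k+\eta,$$

so $r_k\le32I\eta/\varepsilon$. Therefore

$$\sum_{k<N}(1+Lr_k/\varepsilon)\le 2N+40T.\tag{3.2}$$

By Proposition 2(iii), probe $k$ costs $O(\sqrt{1+Lr_k/\varepsilon}\,\Lambda^2)$ calls. The Cauchy–Schwarz inequality and (3.2) give the bound.

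(iii) A rejected probe would certify $i_k$ at $x^k$, contradicting the violation of (1.2). Thus (3.2) holds for every $\eta$, and screening adds $O(I^2)$ calls. ∎

The method also applies to weakly convex pieces. These arise, for example, whenever the $\nabla\psi_i$ are $\mu$-Lipschitz.

**COROLLARY 1.** *In Assumption 1, replace convexity of $\varphi_i$ by convexity of $\varphi_i+\mu\|\cdot\|^2/2$, where $0<\mu\le L$. Let $K=1+32\mu\Delta/\varepsilon^2$. For any $\eta\ge0$, a point satisfying (1.2) with $3L$ in place of $L$ can be found in $O(KI^2+(KI+\sqrt{KIT})\Lambda^2)$ calls.*

*Proof.* Starting with $w=x^0$, apply the screened algorithm from $w$ to $F+\mu\|\cdot-w\|^2/2$, with constant $2L$ and accuracy $\varepsilon/2$. Let $x$ be the output. Stop if $\mu\|x-w\|\le\varepsilon/4$. Otherwise set $w=x$ and repeat.

Every round but the last lowers $F$ by at least $\varepsilon^2/(32\mu)$, so there are at most $K$ rounds. Their at most $KI$ probes have total length at most $16\Delta/\varepsilon$, which gives the count as before. At the end, for all $z$ and $i\in\mathcal A_\eta(x)$,

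$$F(x)\le\ell_i(z;x)+\frac\varepsilon4\|z-x\|+2L\|z-x\|^2+\frac{\varepsilon^2}{32L}\le\ell_i(z;x)+3L\|z-x\|^2+\frac{\varepsilon^2}{12L}.\qquad∎$$

### 3.2. A randomized algorithm.

We now sample from all pieces, whether or not they are nearly active. Moving to the best sampled piece certifies most of the others without examining them.

**ALGORITHM 2** (randomized elimination).

(0) Input $x^0$, $\varepsilon$, $\eta$, and $\Delta$. Set $\sigma=\varepsilon/32$ and $\gamma_0=1/(32T)$.

(1) Choose a uniformly random set $S$ of $\lceil I^{1/3}\rceil$ indices.

(2) For $i\in S$, compute $y_i=\mathrm{Probe}(x^0,i,\sigma,\gamma_0)$ and $V_i=F_i(y_i)+\sigma\|y_i-x^0\|$. Abandon a probe if it is about to try a value $t>2\Delta/\sigma^2$.

(3) If some computed $V_i$ is at most $F(x^0)$, let $\hat x$ be a point $y_i$ with the least $V_i$. Otherwise let $\hat x=x^0$.

(4) Run Algorithm 1 from $\hat x$.

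**THEOREM 3.** *Under Assumption 1, Algorithm 2 always returns an $\varepsilon$-D-stationary point. If $\eta\le\Delta/I^2$, its expected number of calls is $O((I+I^{1/3}\sqrt T)\Lambda^2)$. With screening in step (4), this bound holds for every $\eta\ge0$ after adding $O(I^2)$.*

*Proof.* Correctness follows from Theorem 2. Step (2) costs $O(I^{1/3}\sqrt T\Lambda^2)$ calls.

For the analysis, define $y_i$ and $V_i$ for every $i$ by letting its probe run to completion. These quantities do not depend on $S$. By Proposition 2(iii), an abandoned probe has $\|y_i-x^0\|>\Delta/\sigma$, and hence $V_i>F(x^0)$. With $V=\min\{F(x^0),\min_{i\in S}V_i\}$, we therefore have

$$F(\hat x)+\sigma\|\hat x-x^0\|\le V,\qquad\sigma\|\hat x-x^0\|\le\Delta.$$

Let $Z=\{j:V_j<V\}$. List the indices by increasing $V_j$. Every member of $Z$ precedes the first member of $S$, so $\mathbf E|Z|\le I/(|S|+1)\le I^{2/3}$.

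For $j\notin Z$ and all $z$, (2.3) gives

$$\begin{aligned}F_j(z)&\ge V-(1+\gamma_0)\sigma\|z-x^0\|-\sigma^2/L\\&\ge F(\hat x)-(1+\gamma_0)\sigma\|z-\hat x\|-\gamma_0\Delta-\sigma^2/L.\end{aligned}$$

Since $\gamma_0\Delta+\sigma^2/L\le\delta$, piece $j$ is $(\varepsilon/16)$-certified at $\hat x$. By (3.1), it remains so throughout step (4). If it is probed at iteration $k$ and $r_k>\varepsilon/(2L)$, then

$$F_j(y^k)+\frac\varepsilon8r_k\le F(x^k)+\eta\le F_j(y^k)+\frac\varepsilon{16}r_k+\delta+\eta.$$

In either case $r_k\le16(\eta+\delta)/\varepsilon$. For $\eta\le\Delta/I^2$, the probes of pieces outside $Z$ thus cost $O((I+\sqrt T)\Lambda^2)$ calls in total. With screening, these pieces are never probed.

By (3.2), the probes of pieces in $Z$ cost $O(\sqrt{|Z|(I+T)}\,\Lambda^2)$ calls. Since $\mathbf E\sqrt{|Z|}\le I^{1/3}$, the result follows. ∎

## 4. Lower complexity bounds.

All instances in this section have $f_n=0$, $f_s=L\|\cdot\|^2/2$, and $x^0=0$. We prove the bounds for a task weaker than (1.2): an algorithm *succeeds* if its output $\bar x$ satisfies $\|\nabla F_i(\bar x)\|\le\varepsilon$ for some active $i$.

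In both constructions the relevant pieces form a sequence. Minimizing one of them takes $m$ calls and leads to the next. Later pieces are protected by locks, which the earlier pieces open gradually.

### 4.1. Building blocks.

Let $U$ be an orthonormal set, write $y_u=\langle u,y\rangle$, and for $R\in(0,\infty]$ put

$$D=\{y:\ y_u\ge0\ \ \forall u\in U,\ \ \|y\|\le R\}.$$

A *term* is a function $b-Gy_u$ with *offset* $b$, *slope* $G>0$, and $u\in U$. On $D$ a term never exceeds its offset. Let $P$ be the maximum of finitely many terms and a constant $\underline P$, called its *floor*. The *weight* of $P$ is the sum of $G^{-2}$ over its terms. Define

$$e_P(x)=\min_{y\in D}\{P(y)+\tfrac12\|y-x\|^2\}.$$

Both $e_P$ and $\|\cdot\|^2/2-e_P$ are convex and continuously differentiable. Moreover $\nabla e_P(x)=x-y$, where $y$ is the minimizer, called the *proximal point*. Thus the functions $F_i=e_{P_i}$ define an instance of (1.1) with $L=1$. We also refer to the $P_i$ as pieces.

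The optimality condition for $y$ is

$$x-y=\nu y-\xi,\qquad \xi=\sum_r\lambda_rG_ru_r+\sum_{u\in U}\zeta_uu.\tag{4.1}$$

All multipliers are nonnegative, $\zeta_uy_u=0$, and $\nu=0$ unless $\|y\|=R$. The $\lambda_r$ are supported on the maximal terms. They sum to at most one, and to exactly one if $P(y)>\underline P$. In particular,

$$y_u=\frac{\big(x_u+\sum_{r:u_r=u}\lambda_rG_r\big)_+}{1+\nu}.$$

Call $u$ *light at $x$* if $x_u\le0$, or if at least $R^2$ vectors $u'\in U$ satisfy $x_{u'}\ge x_u$. Since $\|y\|\le R$, a light vector has $(x_u)_+/(1+\nu)\le1$. Consequently, if $u$ is light and occurs in exactly one term $b-Gy_u$ of $P$, with $G\ge1$, then $y_u\le1+G$ and

$$P(y)\ge b-2G^2.\tag{4.2}$$

The same holds for a maximum of terms without a floor.

**LEMMA 3.** *Let $P'$ be the maximum of some of the terms of $P$. Suppose that $u$ is light at $x$ and occurs in exactly one term $b-Gy_u$ of $P'$, with $G\ge1$. Suppose also that $\underline P$ and the offsets of all omitted terms are at most $b-2G^2$. Then $e_P$ and $e_{P'}$ have the same value and gradient at $x$.*

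*Proof.* By (4.2), $P=P'$ at the proximal point of $P'$. Since $P\ge P'$, this is also the proximal point of $P$. ∎

We call $P_j$ a *successor* of $P_i$ if $\underline P_j<\underline P_i$ and

$$y\in D,\ P_i(y)=\underline P_i\quad\Longrightarrow\quad P_j(y)\le\underline P_i .$$

**LEMMA 4.** *Suppose that every piece has weight at most $\Gamma$, and that every piece except one, called the last, has a successor. Put $\varepsilon_0=1/(4\sqrt\Gamma)$, and assume $b-\underline P_j\le\varepsilon_0R$ for every offset $b$ of every piece $P_j$. If the last piece exceeds its floor at its proximal point for $x$, then $\|\nabla F_i(x)\|>\varepsilon_0$ for every active $i$.*

*Proof.* Let $i$ be active with proximal point $y$, and suppose $\|x-y\|\le\varepsilon_0$. If $P_i(y)>\underline P_i$, put $j=i$. Otherwise $i$ is not last, and we let $j$ be its successor. In that case

$$F_j(x)\le P_j(y)+\tfrac12\|x-y\|^2\le F_i(x)\le F_j(x),$$

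so equality holds throughout. In both cases $y$ is the proximal point of $P_j$ and $P_j(y)>\underline P_j$.

Apply (4.1) to $P_j$. Nonnegativity and the Cauchy–Schwarz inequality give

$$\|\xi\|^2\ge\sum_r\lambda_r^2G_r^2\ge1/\Gamma=16\varepsilon_0^2.$$

If $\nu>0$, taking the inner product of (4.1) with $y$ gives

$$\nu R^2=\langle x-y,y\rangle+\sum_r\lambda_r\big(b_r-P_j(y)\big)\le2\varepsilon_0R.$$

Thus $\|\nu y\|\le2\varepsilon_0$ in all cases, and $\|\xi\|\le3\varepsilon_0$. This is a contradiction. ∎

A *ladder of length $N$ from $b$ down to $b'$* consists of the terms

$$b-2G^2(j-1)-Gy_{u_j},\quad j=1,\dots,N,\qquad G^2=\frac{b-b'}{2N}.$$

Its vectors are distinct and belong to no other ladder. Its weight is $2N^2/(b-b')$. All our ladders have $G\ge1$.

For an integer $m\ge1$, put $s=4m^2$. *Chain $k$* is a ladder of length $m$ from $-(k-1)s$ down to $-(k-\frac12)s$. It has weight one.

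Finally, suppose that an instance as in Lemma 4 satisfies $F(0)-\inf F\le H$. Replace each $F_i(x)$ by $L\rho^2F_i(x/\rho)$, where $\rho=\varepsilon/(L\varepsilon_0)$. This turns the threshold $\varepsilon_0$ into $\varepsilon$, and the new instance satisfies Assumption 1 provided that

$$16\Gamma H\le T.\tag{4.3}$$

The tolerance $\eta$ corresponds to $\eta T/(16\Gamma\Delta)$ before scaling. We work with unscaled instances below.

### 4.2. Deterministic algorithms.

**THEOREM 4.** *Let $I\ge2$ and $T\ge CI\log^2I$. Every deterministic algorithm needs at least $c\sqrt{IT}/\log I$ calls to succeed on some instance satisfying Assumption 1. This holds for every $\eta$, even if each call also returns the values of all pieces.*

*Proof.* Let $R=\infty$ and $h=\lceil\log_2I\rceil$.

*Step 1: the pieces.* For $k\le I$ and each integer $a\ge0$ with $2^a\le k-1$, *lock $(k,a)$* is a ladder of length $m$ from $-ks+8\cdot2^as$ down to $-ks+4\cdot2^as$. Its slope is $\sqrt{8\cdot2^am}$. For each of its vectors $u$, define

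$$\beta(u)=k-1-2^a,\qquad d_u(t)=s\sqrt{8(t-\beta(u))_+/m}.$$

At most $hm$ lock vectors share a value of $\beta$.

For $k<k'\le I+1$, the *regular piece $k$ pointing to $k'$* has floor $-(k'-1)s$. Its terms are those of chain $k$ and of the locks $(k,a)$, together with two kinds of *drivers*, indexed by the lock vectors $u$ of all pieces:

$$-ks+s\,\frac{d_u(k)-y_u}{d_u(k)-d_u(k-1)}\qquad\text{if }\beta(u)\le k-2,\tag{4.4}$$

$$-(k-\tfrac12)s-(k'-k-\tfrac12)s\,\frac{y_u}{d_u(k'-1)}\qquad\text{if }k-1\le\beta(u)\le k'-2.\tag{4.5}$$

For $p<k$, *piece $k$ cut at $p$* has floor $-(p-1)s$. It contains only the locks $(k,a)$ with $2^a>(k-p)/2$ and the drivers (4.4) with $\beta(u)\le p-2$.

In the final instance, piece 1 will be regular, each regular piece will point to the next regular piece, and the last regular piece will point to $I+1$. Every other piece will be cut at the index of a regular piece.

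*Step 2: the hypotheses of Lemma 4.* With $e=k-\beta(u)$, the driver (4.4) has

$$G^{-2}\le\frac8{me},\qquad\text{offset}\le-ks+2es.\tag{4.6}$$

These drivers have total weight at most $8h\ln I\le6h^2$. There are at most $(k'-k)hm$ drivers (4.5), each with $G^{-2}\le32/(m(k'-k))$. The locks have total weight at most $1/4$. Hence $\Gamma=40h^2$ bounds every weight.

Suppose that $y\in D$ and $y_u\ge d_u(k-1)$ for all lock vectors $u$. The lock terms of a regular piece $k$ are then at most $-ks$, and its other terms are at most $-(k-1)s$. Thus

$$P_k(y)\le-(k-1)s.\tag{4.7}$$

The driver (4.4) is at most $-ts$ exactly when

$$y_u\ge d_u(k)+(t-k)\big(d_u(k)-d_u(k-1)\big).$$

For integers $t\ge\beta(u)$, the right side is at least $d_u(t)$ by concavity. Together with (4.5), this shows that a regular piece pointing to $k'$ can equal its floor only if $y_u\ge d_u(k'-1)$ for all lock vectors. By (4.7), piece $k'$ is its successor when $k'\le I$.

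In the same way, a piece cut at $p$ can equal its floor only if $y_u\ge d_u(p-1)$ for all lock vectors, so piece $p$ is its successor. Finally, $F(0)\le P_1(0)\le0$ and $F\ge-Is$, so we may take $H=4Im^2$.

*Step 3: the adversary.* The vectors are assigned during the run. Each is chosen orthogonal to all previously assigned vectors and to all query points so far, including the current one.

The adversary keeps a position $p$, initially 1. A piece is *open* until its definition is fixed, and $p$ is the first open index. All lock vectors with $\beta(u)\le p-2$ will have been assigned, as will all vectors of pieces that are no longer open.

The *current ladder* of piece $p$ is its chain. For an open piece $k>p$, it is lock $(k,a)$ with $a=\lfloor\log_2(k-p)\rfloor$. The *front* of an open piece is the first unassigned vector of its current ladder. Its *visible part* consists of the current ladder up to and including the front, together with its lock terms and drivers that have $\beta(u)\le p-2$.

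On a query $(x,i)$, the adversary assigns the front of $i$ if $i$ is open. It answers with every open piece replaced by its visible part, using $x_u=0$ for all fronts. These answers do not depend on later assignments. Indeed, the values depend only on the numbers $x_u$, and the requested gradient involves only assigned vectors.

If the query completes the current ladder of $i$, the adversary fixes piece $i$ as follows.

- If $i>p$, the piece is cut at $p$.
- If $i=p$, the piece is regular and points to the next open index $p'$. All remaining lock vectors with $\beta(u)\le p'-2$ are assigned, and $p$ becomes $p'$.

When $p$ increases, the current ladder of an open piece either stays the same or becomes an untouched one. Thus every open piece always has a front.

Fixing a piece takes at least $m$ queries to it. After fewer than $Im$ queries, some piece is therefore still open. Given the output $\bar x$, make all open pieces regular, and assign the remaining vectors orthogonally to $\bar x$ as well. Dimension $|U|+Im$ suffices.

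*Step 4: consistency.* Consider a query made at position $p$. Every front is light at the query point, and every visible part is contained in the final piece. We verify the offset condition of Lemma 3.

For piece $p$, the floor and the offsets in (4.5) are at most $-(p-\frac12)s$, which is the bottom of its chain.

For an open piece $k>p$ with current lock $(k,a)$, we have $k-p+1\le2^{a+1}$. By (4.6), the omitted drivers (4.4) have offsets at most $-ks+4\cdot2^as$, which is the bottom of that lock. The same bound holds for the lower locks. It also holds for the chain, the drivers (4.5), and every possible floor, since these are at most $-(p-1)s$. By Lemma 3, all answers agree with the final instance.

The last piece has a chain vector orthogonal to $\bar x$. By (4.2) and Lemma 4, the algorithm fails. The choice $m=\lfloor\sqrt{T/(2560h^2I)}\rfloor\ge1$ satisfies (4.3) and gives $Im\ge c\sqrt{IT}/\log I$. ∎

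### 4.3. Randomized algorithms.

Against a randomized algorithm the instance must be fixed in advance. We therefore hide the sequence of pieces among decoy sequences.

**THEOREM 5.** *Let $I\ge8$ and $0\le\eta\le\Delta$. In each of the following cases, every algorithm of the stated kind has probability less than $1/4$ of succeeding within $Q$ calls on some instance satisfying Assumption 1:*

(i) *randomized algorithms, with $T\ge CI^{4/3}\log^3I$ and $Q\le cI^{1/3}\sqrt T/\log^{3/2}I$;*

(ii) *randomized active-set algorithms, with $T\ge CI^2\log^3I$ and $Q\le c\sqrt{IT}/\log^{3/2}I$.*

*Proof.* We construct a distribution of instances. By averaging, it suffices to treat a deterministic algorithm on this distribution. Let $K\ge4$ be a power of 4, let $q\ge1$ be an integer, and put

$$h=\log_2K,\qquad m=q\sqrt K,\qquad H=Ks=4K^2q^2.$$

Let $W=\sqrt K$ in case (i) and $W=1$ in case (ii). We show that $Q\le Km/200$ calls do not suffice.

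*Step 1: the pieces.* A *block* is a set

$$B=\{t2^a+1,\dots,(t+1)2^a\}\subseteq\{1,\dots,K\}$$

with integers $t\ge1$ and $a\ge0$. Put $\beta(B)=(t-1)2^a$, and let $B^-=\{\beta(B)+1,\dots,t2^a\}$ be the interval of the same length just before $B$.

For $\tau=1,\dots,W$, *lock $(B,\tau)$* is a ladder of length $q|B|$ from $(h+5-a)H$ down to $(h+4-a)H\ge5H$. Its weight is $|B|^2/(2K^2)$. Denote its slope by $G_B$.

Piece $(k,\tau)$, for $k\le K$ and $\tau\le W$, contains the locks $(B,\tau)$ with $k\in B$. If $\tau\ne1$, it is a *decoy*, with floor $5H$ and no other terms. The *true piece* $(k,1)$ has floor $-ks$. It also contains chain $k$ and the drivers

$$-(\beta(B)+\tfrac12)s-\frac{|B|G_B}{2(h+6)K}\,y_u\qquad\text{for }k\in B^-\text{ and }u\text{ in lock }(B,1).\tag{4.8}$$

If $KW<I$, we add constant pieces equal to $5H$ and treat them as decoys.

The drivers of one block have weight $2(h+6)^2$, and $k\in B^-$ for at most $h$ blocks. Hence $\Gamma=2(h+6)^3$ bounds every weight. We take $R=\lceil(h+6)H/\varepsilon_0\rceil$.

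True piece 1 is nonpositive on $D$, so it is a successor of every decoy. This also gives $F(0)-\inf F\le H$.

We claim that true piece $k+1$ is a successor of true piece $k$. Suppose that the latter equals $-ks$ at $y\in D$. The terms shared by the two pieces are at most $-ks$. So are chain $k+1$ and the new drivers, which have $\beta(B)=k$. A new lock $(B,1)$ has $k=\max B^-$, and then (4.8) forces $G_By_u\ge(h+6)H$ for all its vectors. Its terms are therefore at most $-H\le-ks$. This proves the claim, so Lemma 4 applies with true piece $K$ last.

Let $U$ be the standard basis of $\Re^n$. The ladder vectors are placed in $U$ by a uniformly random injection. Piece $(k,\tau)$ is shown to the algorithm under the label $(k,\pi_k(\tau))$, where the $\pi_k$ are independent uniform permutations. The sample space is thus finite and uniform.

*Step 2: an ideal game.* The game keeps a position $p$, initially 1, and a set of *disclosed* vectors, which is an initial segment of each ladder. A block is *released* if $\beta(B)\le p-2$.

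Subblocks of unreleased blocks are unreleased. Blocks containing an index $k\le p$ are released, while every $k>p$ lies in a unique maximal unreleased block. Before each query the following will hold:

(a) the chains $k<p$ and the locks $(B,1)$ of released blocks are completely disclosed;

(b) chain $p$ is incomplete;

(c) for each maximal unreleased block $M$, lock $(M,1)$ is incomplete and at most $W/2$ of the locks $(M,\tau)$ are complete.

True pieces $k<p$ are fully visible. The front of true piece $p$ is its first undisclosed chain vector. Its visible part consists of its locks, its drivers for released blocks, and its chain up to and including the front.

For any other piece, list the lock terms by decreasing offset, so that smaller blocks come first. The front is the first undisclosed vector in this list, and the visible part is the list up to and including the front. If there is no such vector, the piece is a decoy by (c), and it is fully visible.

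A query $(x,i)$ is answered using the visible part of $i$. The objective value and $\mathcal A_\eta(x)$ are computed from the visible parts of the true pieces $k\le p$ alone. Then the front of true piece $p$ and the front of $i$, if any, are disclosed. The invariants are restored by repeating the following rule.

- If (b) fails, increase $p$ by one.
- Otherwise, if (c) fails, take the leftmost violating $M$ and *jump* to $p=\max M$.

After each change we disclose what (a) requires. The game stops if $p=K$.

*Step 3: a symmetry estimate.* Let $Y_B$ count the locks $(B,\tau)$ that are completed by a query while $B$ is unreleased. Let $X_B\in\{0,1\}$ indicate whether $(B,1)$ is among them. Such locks are disclosed only through fronts, at most one vector per query. Hence

$$\sum_Bq|B|\,Y_B\le Q.\tag{4.9}$$

We claim that

$$\mathbf EX_B\le\frac2W\,\mathbf EY_B.\tag{4.10}$$

Let $E(t,B,\tau)$ be the event that query $t$ completes $(B,\tau)$ while $B$ is unreleased. Take an outcome in $E(t,B,1)$, and let $M\supseteq B$ be the maximal unreleased block just before that query. By (c), lock $(M,\tau)$ is then incomplete for at least $W/2$ values of $\tau$, including $\tau=1$.

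For such a $\tau$, form a new outcome by exchanging the labels of $(k,1)$ and $(k,\tau)$ for all $k\in M$, and exchanging the coordinates of $(B',1)$ and $(B',\tau)$ for all $B'\subseteq M$. We show by induction that, up to this renaming, the two games coincide until query $t$ is made.

During that time $M$ is unreleased, and $(M,1)$ and $(M,\tau)$ are incomplete. The visible parts of the exchanged pieces therefore contain only locks of subblocks of $M$, whose offsets and slopes do not depend on $\tau$. The exchanged vectors occur in no other visible part, because drivers of unreleased blocks are never visible. So the answers coincide.

The updates of $p$ coincide too. No maximal unreleased block is a proper subblock of $M$, and the exchange does not affect condition (c) for $M$ or for blocks not contained in $M$.

The new outcome thus lies in $E(t,B,\tau)$ and has the same $M$. For fixed $\tau$, the exchange can therefore be inverted. Counting outcomes gives

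$$\frac W2\,|E(t,B,1)|\le\sum_\tau|E(t,B,\tau)|,$$

and summing over $t$ proves (4.10).

*Step 4: progress in the game.* A jump caused by $M$ increases $p$ and releases $M$, so each block causes at most one jump. Its length is at most $4|M|$. Indeed, if the dyadic parent $M'$ of $M$ is a block, then $M'$ is released and

$$\max M\le\beta(M')+2|M'|\le p+4|M|.$$

Otherwise $\max M=2|M|$.

Such a jump requires $X_M=1$ or $Y_M>W/2$. Every other increase of $p$ takes $m$ queries. The final position therefore satisfies

$$p-1\le\frac Qm+\sum_B4|B|\Big(X_B+\frac{2Y_B}W\Big).$$

In case (i), (4.9), (4.10), and $m=qW$ give $\mathbf E(p-1)\le17Q/m$. In case (ii), only true pieces $k\le p$ are ever named, so all $Y_B$ vanish and the same bound holds. For $Q\le Km/200$, Markov's inequality gives

$$\Pr(p=K)\le\frac{17K}{200(K-1)}<\frac18.$$

*Step 5: comparison with the oracle.* Call the game *good* if every ladder vector undisclosed before a query is light at that query point, and every ladder vector undisclosed at the end is light at the output.

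Fewer than $R^2$ coordinates fail to be light at any given point. In the ideal game, the coordinate of a vector need not be drawn until it is disclosed. If $N_0$ is the number of ladder vectors, the game thus fails to be good with probability at most $(Q+1)N_0R^2/(n-N_0)$. We choose $n$ so that this is below $1/8$.

In a good game, Lemma 3 applies to every piece with a front. For a front in a lock, the terms outside the locks and the floor are at most $5H$. For true piece $p$, the omitted drivers have offset $-(p-\frac12)s$, which is the bottom of its chain. Moreover, by (4.2), all decoys and all true pieces $k>p$ satisfy

$$F_i(x)\ge5H+\tfrac12\operatorname{dist}(x,D)^2\ge5H+F(x).$$

If the unscaled activity tolerance is below $5H$, the ideal answers are therefore the real ones. If also $p<K$ at the end, then chain $K$ is undisclosed, and the algorithm fails by (4.2) and Lemma 4. Its probability of success is less than $1/4$.

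*Step 6: parameters.* Let $K$ be the largest power of 4 with $KW\le I$, and set $q=\lfloor\sqrt{T/(64\Gamma)}/K\rfloor$. The hypothesis on $T$ gives $q\ge1$, so $16\Gamma H\le T\le64\Gamma H$. Thus (4.3) holds, and the unscaled tolerance is at most $4H$. Finally,

$$Km\ge\frac1{16}\sqrt{KT/\Gamma},$$

where $K\ge I^{2/3}/4$ in case (i) and $K\ge I/4$ in case (ii). Since $\Gamma=O(\log^3I)$, both bounds follow. ∎

## 5. Concluding remarks.

For problem (1.1) with convex pieces, in the parameter ranges of Theorem 1, the oracle complexity of approximate D-stationarity is $I^{1/2}\sqrt{L\Delta}/\varepsilon$ for deterministic methods and $I^{1/3}\sqrt{L\Delta}/\varepsilon$ for randomized methods, up to logarithmic factors. Extrapolation and randomization, two of the devices used in [13], thus both yield provable gains. For small $\varepsilon$, the gain from randomization requires access to pieces that have never been found nearly active.

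Several questions remain. Our hard instances use nonaffine $\psi_i$, so better bounds may be possible for an explicitly given polyhedral function. We have not shown that Corollary 1 is optimal. When $I$ is exponentially large, as in the $K$-sparsity model, the useful estimate is that of Theorem 2(ii) in terms of the number $N$ of pieces actually probed. The size of $N$ in practice is a matter for numerical study, which we have not undertaken.
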